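# A Short Proof of an Error Bound for Gaussian Process Prediction Using a Subset of Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short proof of a theorem of Oh, Xu, and Choi. The theorem concerns noisy measurements of a zero-mean Gaussian process with a radial basis kernel. It states that, with a prescribed probability, the prediction changes little when we discard measurements that are far from the prediction location and weakly correlated with the retained ones. We observe that the change is a zero-mean Gaussian variable, and we compare its variance with that of a single measurement. No block inverse, Schur complement, or matrix inversion lemma is needed. For nonrandom locations and a nonrandom subset, the probability bound then holds with only one of the three original correlation conditions and a weaker distance requirement. Under the original assumptions, one more inequality gives the bound for each individual data set.**

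## I. Introduction

Gaussian process regression requires solving a linear system with one equation per measurement [1]. A sensing agent with bounded memory must eventually discard data, so it needs to know how much this changes its predictions. Oh, Xu, and Choi answered the question for the radial basis kernel [2, Theorem 2]. Under three conditions on the correlation between retained and discarded measurements, they gave a distance beyond which discarding changes the prediction by less than $\epsilon$, with a prescribed probability.

The related work falls into two groups. The first uses an update formula that expresses the change through the inverse of a Schur complement. This formula is stated without proof in [2, Theorem 1]. It belongs to the kriging update equations of Emery [3] and of Chevalier and Ginsbourger [4], and [4] derives it by conditioning. As we recall it, the later journal paper [5] takes the same route and already avoids one of the three conditions by bounding the Schur complement directly. We were unable to consult [5], and we claim no novelty for removing that condition.

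The second group studies the residual of an approximate solution. Expressing the error in a bilinear form $c^TM^{-1}b$ through residuals is standard in numerical linear algebra, e.g., [6]. Wenger et al. [7] treat the error of an approximate predictive mean as a Gaussian variable and call its variance the computational uncertainty. We borrow both ideas.

In this paper, we add the observation that the probability in the theorem is defined through the measurements, which are also Gaussian. It is therefore enough to compare two scalar variances. Section II gives the complete proof, and Section III compares it with the proof by the update formula.

## II. Prediction Error Using a Subset of Measurements

### A. Gaussian Processes

Let $z$ be a zero-mean Gaussian process on $\mathcal D\subseteq\mathbb R^d$ with covariance function $\mathcal K$. The radial basis kernel is

$$\mathcal K(X,X')=\sigma_f^2\exp\left(-\frac{\|X-X'\|^2}{2\sigma_l^2}\right),\qquad \sigma_f,\sigma_l>0. \tag{1}$$

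Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

Fix locations $X_1,\dots,X_n$ and $X_*$. The measurements are $y_i=z(X_i)+w_i$, where the $w_i\sim\mathcal N(0,\sigma_w^2)$ are independent of each other and of $z$, and $\sigma_w>0$. Thus

$$Y=[y_1,\dots,y_n]^T\sim\mathcal N(0,M),\qquad M=[\mathcal K(X_i,X_j)]_{i,j}+\sigma_w^2I.$$

Since a kernel matrix is positive semidefinite, $M\succeq\sigma_w^2I$. Hence

$$\|M^{-1}\|\le\sigma_w^{-2},\qquad \mathbf{var}(y_n)\ge\sigma_w^2. \tag{2}$$

We retain the first $m<n$ measurements and discard the other $r=n-m$. Let $k_*=[\mathcal K(X_1,X_*),\dots,\mathcal K(X_n,X_*)]^T$, and partition

$$M=\begin{bmatrix}A&B\\B^T&C\end{bmatrix},\qquad k_*=\begin{bmatrix}K_m\\K_r\end{bmatrix},\qquad Y=\begin{bmatrix}Y_m\\Y_r\end{bmatrix}.$$

The full and reduced predictions are $\hat z(X_*)=k_*^TM^{-1}Y$ and $\hat z_m(X_*)=K_m^TA^{-1}Y_m$. We wish to bound

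$$\Delta=\hat z(X_*)-\hat z_m(X_*).$$

### B. Error Bound Using a Comparison of Variances

Pad the weights of the reduced prediction with zeros and form their residual:

$$u=\begin{bmatrix}A^{-1}K_m\\0\end{bmatrix},\qquad \rho=k_*-Mu=\begin{bmatrix}0\\K_r-B^TA^{-1}K_m\end{bmatrix}. \tag{3}$$

Since $\hat z_m(X_*)=u^TY$, we have

$$\Delta=k_*^TM^{-1}Y-u^TY=\rho^TM^{-1}Y. \tag{4}$$

*Theorem 1:* In the setting of Section II-A, with any covariance function, let $\epsilon,\bar y>0$ and $\delta_2\ge0$.

(a) If $\|\rho\|<\epsilon\sigma_w^2/\bar y$, then $\mathbb P(|\Delta|<\epsilon)\ge\mathbb P(|y_n|<\bar y)$.

(b) If $\|\rho\|<\epsilon\sigma_w^2/(\sqrt r\,(1+\delta_2)\bar y)$, then $|\Delta|<\epsilon$ for every $Y\in\mathbb R^n$ with $\|B^TA^{-1}Y_m\|\le\delta_2\|Y_r\|$ and $\max_{i>m}|y_i|\le\bar y$.

*Proof:* (a) By (4) and (2), $\Delta$ is a zero-mean Gaussian variable with

$$\mathbf{var}(\Delta)=\rho^TM^{-1}\rho\le\frac{\|\rho\|^2}{\sigma_w^2}<\frac{\epsilon^2\sigma_w^2}{\bar y^2}\le\mathbf{var}\left(\frac{\epsilon y_n}{\bar y}\right).$$

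For a standard normal $g$, the event $\{|sg|<\epsilon\}$ shrinks as $s\ge0$ grows. Therefore

$$\mathbb P(|\Delta|<\epsilon)\ge\mathbb P(|\epsilon y_n/\bar y|<\epsilon)=\mathbb P(|y_n|<\bar y).$$

(b) Let $v$ be $A^{-1}Y_m$ padded with $r$ zeros. Then $\rho^Tv=0$ because the two vectors have disjoint supports. As in (3), $\|Y-Mv\|=\|Y_r-B^TA^{-1}Y_m\|\le(1+\delta_2)\sqrt r\,\bar y$. By (4) and (2),

$$|\Delta|=|\rho^TM^{-1}(Y-Mv)|\le\frac{\|\rho\|\,(1+\delta_2)\sqrt r\,\bar y}{\sigma_w^2}<\epsilon. \qquad\blacksquare$$

The theorem of [2] follows by translating its distance requirement into a bound on $\|\rho\|$. We state it with all of its original assumptions and constants.

*Theorem 2 (Oh, Xu, and Choi):* In the setting of Section II-A, let $\mathcal K$ be the kernel (1). Let $\delta_0,\delta_2>0$ and $0<\delta_1<\sigma_w^2$ satisfy

$$\|K_m^TA^{-1}B\|\le\delta_0\|K_r\|, \tag{5}$$

$$B^TA^{-1}B\preceq\delta_1I_r, \tag{6}$$

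$$\|B^TA^{-1}Y_m\|\le\delta_2\|Y_r\|. \tag{7}$$

For $0<\delta_3<1$, let $\bar y$ satisfy $\mathbb P(\max_{i\le n}|y_i|<\bar y)=\delta_3$. Set

$$L=\frac{\sigma_f^2\,r\,(1+\delta_0)(1+\delta_2)\,\bar y}{\sigma_w^2-\delta_1},$$

and let $0<\epsilon<L$. If

$$\|X_i-X_*\|^2>2\sigma_l^2\log(L/\epsilon)\qquad\text{for all } i>m, \tag{8}$$

then $|\Delta|<\epsilon$ with probability at least $\delta_3$. Moreover, $|\Delta|<\epsilon$ for every data set satisfying (7) and $\max_{i\le n}|y_i|<\bar y$.

*Proof:* By (1) and (8), every entry of $K_r$ lies in $(0,\sigma_f^2\epsilon/L)$. By (3) and (5),

$$\|\rho\|\le(1+\delta_0)\|K_r\|<\frac{(1+\delta_0)\sqrt r\,\sigma_f^2\,\epsilon}{L}. \tag{9}$$

The right side equals $\epsilon(\sigma_w^2-\delta_1)/(\sqrt r\,(1+\delta_2)\bar y)$, which is below both thresholds in Theorem 1. Part (a) gives $\mathbb P(|\Delta|<\epsilon)\ge\mathbb P(|y_n|<\bar y)\ge\delta_3$. Part (b) gives the last assertion. ■

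The probability bound is the conclusion stated in [2], and it needs only part (a). We include the last assertion because (7) is a condition on random data, and the argument in [2] treats each data set separately. Theorem 2 thus covers both readings of the original result.

The probability bound used neither (6) nor (7), and it left a factor $\sqrt r$ to spare.

*Corollary 1:* In the setting of Section II-A with the kernel (1), assume (5), choose $\bar y$ as in Theorem 2, and let $\epsilon>0$. If

$$\|X_i-X_*\|^2>2\sigma_l^2\log\left(\frac{\sigma_f^2\sqrt r\,(1+\delta_0)\,\bar y}{\epsilon\,\sigma_w^2}\right)\qquad\text{for all } i>m,$$

then $|\Delta|<\epsilon$ with probability at least $\delta_3$.

*Proof:* The estimate (9) holds with $L=\sigma_f^2\sqrt r\,(1+\delta_0)\bar y/\sigma_w^2$. It is then exactly the assumption of Theorem 1(a). ■

## III. Comparison With the Proof Using the Update Formula

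The proof in [2] starts from

$$\Delta=(K_r-B^TA^{-1}K_m)^T\,(C-B^TA^{-1}B)^{-1}\,(Y_r-B^TA^{-1}Y_m). \tag{10}$$

Besides the kernel estimate (9), which both approaches need, this route has three steps.

*Deriving the formula:* Identity (10) must be established, for instance by block elimination or by the conditioning argument of [4]. We use (4) instead, which only rewrites the definition of $\Delta$.

*Bounding the Schur complement:* In [2], the middle factor is compared with $(C-\delta_1I_r)^{-1}$ using (6). That matrix is then bounded by factoring the kernel matrix of the discarded locations and applying the matrix inversion lemma. One can shorten this step by proving $C-B^TA^{-1}B\succeq\sigma_w^2I_r$. Our proof never forms the Schur complement, and its only matrix inequality is $M\succeq\sigma_w^2I$.

*Bounding the data:* The last factor of (10) is controlled by (7) and a simultaneous bound on all discarded measurements. The comparison of variances removes this step from the probability bound, which accounts for the gain in Corollary 1. The step remains in Theorem 1(b), whose estimate is the same as the one obtained from (10) and $C-B^TA^{-1}B\succeq\sigma_w^2I_r$.

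Theorem 1(a) relies on $Y\sim\mathcal N(0,M)$ with fixed locations and a fixed subset, which is the model of [2, Section II]. Theorem 1(b) is deterministic, so it also applies when an agent chooses its locations or its subset from the measured values.

## IV. Conclusions

We have proved the subset approximation theorem of Oh, Xu, and Choi with its original constants, using one residual vector and the inequality $M\succeq\sigma_w^2I$. For fixed locations and a fixed subset, the probability bound is a comparison of two Gaussian variances. Of the three correlation conditions it needs only (5), and the factor $n-m$ in its distance requirement can be replaced by $\sqrt{n-m}$.
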